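# Supervised Distributed Computing against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supervised distributed computing, a reliable supervisor schedules a task graph on untrusted workers and never handles any data. Known schedulers finish in a number of rounds close to the span of the graph, provided that an honest worker stays honest once it has been chosen. We ask what happens if the adversary may corrupt workers after seeing their tasks.

We consider graphs of constant degree with $n$ tasks, span $D$ and verifiable outputs. There are $P$ workers that execute tasks, forward outputs, and receive a constant number of outputs per round. For every constant corrupted fraction $0<\beta<1$ and $c\log^2n\le D<n$, where $c$ is a constant, we determine the worst-case number of rounds up to a factor $O(\log n)$. It is
$$\frac nP+D+\min\{\sqrt n,\ D^2+(nD)^{1/3}\}.$$
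Thus some graphs of polylogarithmic span need $\Omega(n^{1/3})$ rounds, however many workers there are. With $n$ workers and constant overhead, some graphs of span $O(\log n)$ need $\Omega(n)$ rounds. The lower bounds use only crashes and hold for randomized supervisors. The upper bound is deterministic and tolerates a malicious majority.

## 1 Introduction

In the master-worker approach, every intermediate result passes through the master. Augustine, Scheideler and Werthmann [1] proposed to remove this bottleneck by replacing the master with a *supervisor*, which only assigns tasks and introduces workers to each other. The workers exchange and verify the data themselves. If a small constant fraction of the workers is adversarial, a task graph of constant degree, size $n$ and span $D$ can be executed in $O(D+\log n)$ rounds with high probability. Later work [2] tolerates any constant fraction below 1.

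Both papers assume that a worker's honesty is settled by a random draw and does not change afterwards. A classical master that can verify results hardly needs this assumption. It can proceed level by level and spread its $P$ workers evenly over the $u$ unfinished tasks of the level. Whichever $\beta P$ workers are corrupted, at least $(1-\beta)\min\{P,u/2\}$ tasks get finished in a round. So $O(n/P+D\log n)$ rounds suffice.

A supervisor is in a different position, because a finished task is safe only while some honest worker holds its output. This suggests the following question.

*How much parallelism survives in data-agnostic scheduling if the adversary chooses its workers after seeing the assignment?*

One might expect a logarithmic slowdown again, since the supervisor can recompute lost outputs in parallel and add replicas wherever it is attacked. We show that the slowdown is polynomial in the worst case, and we determine it up to a logarithmic factor.

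### 1.1 The framework with an adaptive adversary

There is a reliable supervisor, a reliable read-only source, a reliable target, and a pool of $P$ workers. The supervisor knows an acyclic *task graph* $G$ with at most $n$ tasks and with indegree and outdegree at most $d$. Its *span*, the length of a longest path, is at most $D\ge1$. Initial tasks take their input from the source. The computation is complete when the target has the outputs of all final tasks.

Each task has one correct output. As in the general results of [1, 2], honest workers and the target can verify whether the data they receive is correct.

Time proceeds in synchronous rounds. In each round, a worker does the following as ordered by the supervisor.

1. It receives and verifies at most $d$ messages. Each is either an input from the source or an output that the sender held at the start of the round.
2. It executes at most one task whose inputs it holds. If the task is final, it sends the output to the target.
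3. It tells the supervisor which messages it accepted. The target does the same.

Workers keep all their data and may be reused any number of times. They obtain outputs only by executing tasks or receiving them. Nobody else stores intermediate outputs. The number of messages a worker sends is unlimited unless stated otherwise. The *work* is the total number of executions and data transmissions ordered.

The adversary sees the whole state and may corrupt any worker at any time, up to $\beta P$ workers in total. Corrupted workers behave arbitrarily. The constants $0<\beta<1$ and $d\ge2$ are known to the supervisor, and hidden constants may depend on them. Logarithms are to base 2.

### 1.2 Use cases

In volunteer and peer-to-peer computing, workers learn who holds their inputs, so an attacker can direct a denial-of-service attack at those machines. Volunteers may also leave at inconvenient times. Our scheduler covers both situations, as long as at most $\beta P$ workers are affected.

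In the blockchain variant suggested in [1], workers announce which task they would like to execute. The adversary can then place its own workers without corrupting anybody. We show that this already destroys parallelism if each worker serves a single job.

### 1.3 Related work

The closest results are [1] and [2]. For constant degree and any constant $\beta<1$, the scheduler of [2] takes $O(D\log\log n+\log n)$ rounds with high probability. We are not aware of earlier bounds for supervised computing under adaptive corruption.

Adaptive crashes are classical in the Write-All and Do-All problems [3, 4]. There, finished work is never lost. Recomputing lost data from its ancestors is common in practice, for example in Spark [5]. Forced recomputation also drives time-space tradeoffs in pebbling [6], where the cause is a lack of memory.

Censor-Hillel and Soto [7], Censor-Hillel et al. [8], and Fischer and Gelles [9] tolerate a constant fraction of adaptive crashes, including the loss of data, in the congested clique. When node states are small, the slowdown in [9] is polylogarithmic. These algorithms spread erasure-coded data over all nodes, and every node may talk to every other node in each round. Coding also underlies fault-tolerant circuits [10, 11]. Our lower bound concerns workers that exchange few messages per round, and it counts messages rather than bits.

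Our scheduler uses known tools. Placing copies according to an expander goes back to Upfal and Wigderson [12], and Lemma 4 is the standard existence proof for lossless expanders (see [13]). Increasing the redundancy after a failure is also used in [8]. Our treatment of accusations builds on player elimination and dispute control [14, 15], and its groups of conflicting workers resemble the cancellation step of Misra and Gries [16].

### 1.4 Our contributions

We prove a tradeoff between the number of rounds and the average work $q$ per worker. Let
$$\Phi(q)=D+\min\Big\{\frac nq,\ D^2+\frac{nD}{q^2}\Big\}.$$

- **Lower bound (Theorem 1).** If $c\log n\log(2q)\le D<n$ for a suitable constant $c$, then a supervisor with work $qP$ needs $\Omega(\Phi(q))$ rounds on some graph of degree 2, except that the term $D^2$ loses a factor $O(\log(2q))$.
- **Self-selected workers (Theorem 2).** If workers choose their jobs and serve one job each, some graph of span $O(\log n)$ needs $\Omega(n)$ rounds. This holds even though each job is adversarial with probability at most $\beta$.
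- **Upper bound (Theorem 3).** If $q\ge1$ and $qP\ge n\log(2+n/P)$, a deterministic supervisor finishes with work $O(qP)$ in $O(q+\Phi(q))$ rounds, for every $\beta<1$.

Optimizing over $q$ gives the formula in the abstract (Theorem 4). For $P\ge n^{2/3}\log n$ it has four regimes.

| Span | Worst-case rounds | Tight up to |
|---|---|---|
| $c\log^2n\le D\le n^{1/5}$ | $(nD)^{1/3}$ | $O(1)$ |
| $n^{1/5}\le D\le n^{1/4}$ | $D^2$ | $O(\log n)$ |
| $n^{1/4}\le D\le n^{1/2}$ | $\sqrt n$ | $O(\log n)$ |
| $n^{1/2}\le D<n$ | $D$ | $O(1)$ |

The upper bound has two limitations. Its expanders are not explicit. Also, the traffic of the source and the target is bounded only as part of the total work, whereas [1] bounds it by a constant per input and output in expectation.

Section 2 contains the lower bounds, Section 3 presents the scheduler, and Section 4 combines them.

## 2 The Case of Matrix Product Graphs

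In this section the adversary only crashes workers, and it does so between rounds. A *copy* is a pair of a worker and a task such that the worker has held the task's output at some time. The number of copies is at most the work, and it grows by at most $(d+1)P$ per round.

**Theorem 1.** *Let $q\ge1$, $S=\lceil q/\beta\rceil$, $\lambda=2\lceil\log S\rceil+1$, and $2\lambda\log n\le D<n$. There is a task graph of degree at most 2, with at most $n$ tasks and span at most $D$, for which the following holds for every $P$. An adversary that crashes at most $\beta P$ workers can force every run of every supervisor either to create more than $qP$ copies or to take*
$$\Omega\Big(D+\min\Big\{\frac nq,\ \frac{D^2}{\lambda}+\frac{nD}{q^2}\Big\}\Big)$$
*rounds.*

Our graphs contain pairwise disjoint sets of tasks called *blocks*. Each block is partitioned into $S$ *lanes*. A set of tasks is *empty* if no live worker holds the output of any of them. To *strike* a block means to choose one of its lanes and make it empty by crashing its holders.

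The supervisor has to protect all lanes of a block, while the adversary pays for only one.

**Lemma 1.** *Suppose that the adversary strikes each block at most once, always chooses a lane with the fewest copies, and stops striking once there are more than $qP$ copies. Then it crashes at most $\beta P$ workers.*

*Proof.* A strike on block $B$ crashes at most $c_B/S$ workers, where $c_B$ is the number of copies of tasks in $B$ at that time. The blocks are disjoint, so the sum of the $c_B$ is at most the number of copies at the last strike. Hence at most $qP/S\le\beta P$ workers crash. ∎

We now build graphs in which the delays from different strikes add up. For $\ell\ge1$ we define graphs $H_0,H_1,\dots$, each with $S$ final tasks called *heads* and $S$ sets of tasks called *spines*.

The graph $H_0$ consists of $S$ disjoint paths of $\ell$ tasks each. The paths are its spines, and it has no blocks. For $h\ge1$, take disjoint instances $H'$ and $H''$ of $H_{h-1}$, with heads $x_1,\dots,x_S$ and $y_1,\dots,y_S$, and extend them as follows.

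- Make each $x_a$ and each $y_b$ the root of a balanced binary out-tree with $S$ leaves.
- For all $a,b$, add a task $g_{ab}$ whose predecessors are the $b$-th leaf of the tree of $x_a$ and the $a$-th leaf of the tree of $y_b$.
- For each $a$, add a balanced binary in-tree with leaves $g_{a1},\dots,g_{aS}$. Its root $z_a$ is head $a$ of $H_h$.

Spine $a$ of $H_h$ consists of spine $a$ of $H'$, the out-tree of $x_a$, and the in-tree of $z_a$ including its leaves. The blocks of $H_h$ are those of $H'$ and $H''$ and one new block. Lane $b$ of the new block consists of spine $b$ of $H''$ and the out-tree of $y_b$. By induction, the spines of $H_h$ and the lanes of all its blocks are pairwise disjoint.

Each extension adds at most $6S^2$ tasks and increases the span by at most $\lambda$. Thus $H_h$ has at most $2^h(S\ell+6S^2)$ tasks, span at most $\ell+h\lambda$, and degree at most 2.

This is a familiar computation. Let $x_a$ and $y_b$ be the rows of matrices $X$ and $Y$, let $g_{ab}=X_{ab}\,y_b$, and let the in-trees add. Then $z_a$ is row $a$ of $XY$. So $H_h$ multiplies $2^h$ matrices along a balanced tree.

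**Lemma 2.** *Suppose that spine $a$ of an instance of $H_h$ is empty at the end of round $t$. By striking each block of this instance at most once, the adversary can ensure that the next execution of head $a$ is in round $t+2^h\ell$ or later. This holds whichever lanes the strikes choose.*

*Proof.* An empty task becomes available again only by being executed. So the tasks of an empty path must be executed in order, in distinct rounds. This proves the case $h=0$.

Let $h\ge1$. The adversary first applies its strategy to spine $a$ of $H'$. The next execution of $x_a$ is then in some round $t'\ge t+2^{h-1}\ell$. Every other task in the out-tree of $x_a$ or the in-tree of $z_a$ is reached from $x_a$ by a path inside the spine. These tasks are therefore still empty at the end of round $t'$.

At that moment the adversary strikes the new block, say in lane $b$. Now the whole path from $y_b$ through $g_{ab}$ to $z_a$ is empty, so $y_b$ must be executed again before $z_a$. Spine $b$ of $H''$ is empty as well. The strategy for $H''$ delays $y_b$ until round $t'+2^{h-1}\ell\ge t+2^h\ell$. ∎

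A second graph is better when the span is large.

**Lemma 3.** *For $k,\ell\ge1$ there is a graph of degree at most 2, with at most $5kS\ell$ tasks and span at most $\ell+k\lambda$, on which striking each block once forces at least $k\ell$ rounds.*

*Proof.* Start with a task $x_0$. For $i=1,\dots,k$, make $x_{i-1}$ the root of a balanced binary out-tree with $S$ leaves. Add a block whose lanes are $S$ disjoint paths of $\ell$ tasks. For each $b$, add a task whose predecessors are the $b$-th leaf and the end of the $b$-th path. Collect these $S$ tasks by a balanced binary in-tree with root $x_i$. Each iteration adds $S\ell+4S-3$ tasks, and the bounds on size and span follow.

The adversary strikes block $i$ at the end of the round in which $x_{i-1}$ is first executed. No task of the in-tree of $x_i$ has been executed yet. The struck path must therefore be recomputed before $x_i$, which takes $\ell$ rounds. ∎

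*Proof of Theorem 1.* The adversary chooses lanes as in Lemma 1. In a run with at most $qP$ copies it never has to stop, so Lemmas 2 and 3 apply. A path gives the bound $\Omega(D)$. Since $S=\Theta(q)$, it remains to prove the two bounds
$$\Omega(\min\{n/S,\ nD/S^2\})\qquad\text{and}\qquad\Omega(\min\{n/S,\ D^2/\lambda\}),$$
and to take the graph with the largest bound.

If $n<7S^2$, the first bound follows from the path. Otherwise let $\ell=\min\{S,\lfloor D/2\rfloor\}$, and let $h$ be maximal with $7\cdot2^hS^2\le n$. Then $H_h$ has at most $n$ tasks and span at most $D/2+\lambda\log n\le D$. All spines are empty at time 0, so Lemma 2 forces $2^h\ell\ge n\ell/(14S^2)$ rounds.

For the second bound, let $\ell=\lfloor D/2\rfloor$ and $k=\lfloor\min\{D/(2\lambda),\,n/(5S\ell)\}\rfloor$. If $k=0$, then $n/S<3D$ and the path suffices. Otherwise Lemma 3 gives the bound. ∎

**Remark (local coding).** Suppose that a message may be any function of the outputs of at most $r$ tasks. Assume that data derived from task $v$ arises only by executing $v$ or from other data derived from $v$. Count a worker as a holder of $v$ if it has any such data. Then the proof of Theorem 1 is unchanged, and a message creates at most $r$ copies. So polylogarithmic $r$, and polylogarithmically many messages per round, weaken our bounds by only polylogarithmic factors.

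Next we consider self-selected workers. The supervisor announces *jobs*, as many as it likes. A job names a task $v$ and *involves* $v$ and its predecessors. It is filled by a new worker, who only ever holds outputs of the involved tasks. The adversary cannot corrupt anybody, but it may fill any announced job with a worker of its own.

**Theorem 2.** *Let $S=\lceil3/\beta\rceil$ and $n\ge7S^2$. In this model there are a graph of degree at most 2, with at most $n$ tasks and span $O(\log n)$, and an adversary that forces $n/(14S^2)$ rounds on it. Each job is adversarial with probability at most $\beta$, conditioned on everything the supervisor has seen when announcing it.*

*Proof.* Use $H_h$ with $\ell=1$ and $h$ maximal such that $7\cdot2^hS^2\le n$. The adversary draws one lane of each block in advance, uniformly and independently. It fills every job that involves the drawn lane of a block that has not been struck yet. Its workers behave honestly, except that a strike crashes all workers whose jobs involve the struck lane. Lemma 2 gives the bound on the rounds.

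The supervisor's view is determined by its own coins and the lanes of the blocks already struck. Given this view, the other drawn lanes are still uniform. A job involves at most three tasks, so it is adversarial with probability at most $3/S\le\beta$. ∎

## 3 The Case of Arbitrary DAGs

This section proves the following upper bound.

**Theorem 3.** *Let $W\ge\max\{P,\ n\log(2+n/P)\}$ and $q=W/P$. For every constant $\beta<1$ and every task graph of degree at most $d$, there is a deterministic supervisor that completes the computation under every adversarial strategy with work $O(W)$ in*
$$O\Big(q+D+\min\Big\{\frac nq,\ D^2+\frac{nD}{q^2}\Big\}\Big)$$
*rounds. If a worker may also send only $d$ messages per round, the number of rounds grows by a factor $O(\log n)$.*

We first handle a small fraction of visible crashes, and then reduce the malicious setting to that case. Throughout, let
$$\delta=\frac1{16d+12},\qquad\gamma=2^{-2/\delta},\qquad\varepsilon=\frac{\delta\gamma}2 .$$

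### 3.1 Crash Setting

In the *crash setting*, the adversary sees the orders for a round and then crashes some workers, at most $\varepsilon P$ in total. A transmission succeeds exactly if both ends survive the round. An execution succeeds exactly if the worker survives and holds the inputs. The supervisor learns the crashed workers at the end of the round.

The scheduler executes each task on a small committee. When a task cannot be finished because outputs were lost, the scheduler copies all surviving inputs of the missing part to large committees and recomputes that part on large committees. To interrupt such a repair, the adversary has to damage a large committee, which it can rarely afford.

**Lemma 4.** *Let $s\le\gamma P$ be a positive multiple of $2/\delta$ with $2^s/s\ge11N/(\gamma P)$. There is a list of $N$ sets of $s$ workers, called committees, such that any $k\le\gamma P/s$ of them have pairwise disjoint subsets of size $(1-\delta)s$.*

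*Proof.* Choose the committees independently and uniformly, one member at a time. Fix $k$ of them and let $x=ks/P\le\gamma$. Given the earlier draws, each of the $ks$ draws repeats an earlier worker with probability at most $x$. Since $x^{\delta/2}\le1/2$, the probability of at least $\delta ks$ repetitions is at most $2^{ks}x^{\delta ks}\le x^{\delta ks/2}$.

There are at most $(eNs/(xP))^k$ choices of the $k$ committees. So some $k$ committees cover fewer than $(1-\delta)ks$ workers with probability at most
$$\Big(\frac{eNs}{P}\,x^{\delta s/2-1}\Big)^k\le\Big(\frac{eNs}{\gamma P\,2^s}\Big)^k\le4^{-k}.$$
The sum over $k\ge1$ is less than 1. For a list that avoids all these events, Hall's theorem gives the disjoint subsets. ∎

We call these subsets *cores*. A committee of size $s$ is *weak* if more than $2\delta s$ of its members have crashed.

Fewer than $\gamma P/s$ committees of a list ever become weak. Otherwise take $\lfloor\gamma P/s\rfloor\ge\gamma P/(2s)$ weak committees. Their disjoint cores contain more than $\delta s$ crashed workers each, which is more than $\varepsilon P$ in total.

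#### Detailed Description

**Parameters.** Let $N=(d+2)^2n$ and $b_s=\lfloor\gamma P/((d+1)s)\rfloor$. Let $\rho$ be the least multiple of $2/\delta$ that is at least $c_0W/n$, for a large constant $c_0$. Since $W/n\ge\log(2+n/P)$, we have $2^s/s\ge11N/(\gamma P)$ for all $s\ge\rho$.

If $b_\rho=0$, then $n=O(q)$. In that case every worker executes the whole graph alone, which meets the bounds. Otherwise let
$$\sigma=\rho\cdot\min\{\lceil q\rceil,b_\rho\},\qquad K=P/\rho .$$
Then $b_\sigma\ge1$, $K\le n$, and
$$\rho=\Theta(W/n),\qquad K=O(n/q),\qquad\sigma/\rho=O(q),\qquad P/\sigma=O(1+n/q^2).\tag{1}$$
By Lemma 4, fix a list of $N$ *small* committees of size $\rho$ and a list of $N$ *large* committees of size $\sigma$.

**Operations.** An *operation* for a task $v$ places the output of $v$ on a committee that has not been used before. After it ends, the operation is called a *record* of $v$ until it is lost, as defined below. A record is small or large according to its committee. There are two kinds of operations.

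- An *execution* reads one record of each predecessor of $v$.
- A *promotion* reads a small record of $v$ and uses a large new committee.

Operations run in *batches*. The operations of a batch are of the same kind, are for distinct tasks, and take their new committees from the same list. A batch has at most $b_\sigma$ operations, or at most $b_\rho$ if it involves only small committees.

For each batch, the supervisor chooses disjoint cores for the involved committees, separately in each list. The *participants* of an operation are the members of the cores that it involves. A worker lies in at most two cores, and a core is involved in at most $d$ operations. So a worker participates in at most $2d$ operations of the batch.

Consider an operation whose new committee has size $s'$, and let $s$ be the smallest size of a committee that it involves. Split the new core into $s/2$ parts of size at most $2s'/s$. For each record that is read, choose $s/2$ live holders in its core and let each send the output to one part. Lemma 5 shows that these holders exist. To execute an initial task, the source sends the input to the new core. In an execution, the members of the new core then execute $v$. The new cores are disjoint, so a batch takes one round.

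If sending is limited, each holder instead passes the output along a binary tree on the live members of its part. Since $\sigma/\rho\le n$, a batch then takes $O(\log n)$ rounds. The analysis below covers both versions.

The operation is *disturbed* if more than $\delta s$ of its participants crash during the batch. It becomes *lost* at the first time, at or after its end, at which it is disturbed or its new committee is weak. The loss is *large* if the new committee is large and weak, or if the operation involves only large committees. A task is *done* once it has had a record.

**Schedule.** Let $V_i$ be the set of tasks whose longest path from an initial task has length $i$.

A *step* tries at most one operation for each task in a given subset of some $V_i$. It repeatedly forms as large a batch as allowed from the untried tasks whose required records exist, and it ends when there are no such tasks. A step creates none of the records that it requires, so all its batches except the last are full.

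For $l=0,\dots,D$, the supervisor runs the following *stage*.

1. Execute the tasks of $V_l$ on small committees, reading small records only.
2. Execute the untried tasks of $V_l$ on small committees, reading records of either size.
3. While some task of $V_l$ is not done, run a *repair*:
   - Let $M$ be the set of tasks of $V_l$ that are not done.
   - For $i=l-1,\dots,0$, consider the tasks of $V_i$ that have a successor in $M$. In one step, promote those without a large record. Then add to $M$ every considered task that has no large record.
   - For $i=0,\dots,l$, execute the tasks of $M\cap V_i$ in one step on large committees, reading large records.

Items 1 and 2 are one step each. Item 1 uses batch size $b_\rho$, and all other steps use $b_\sigma$. A step without operations takes no time.

#### Analysis

**Lemma 5.** *Every core of a record with committee size $s'$ contains at least $s'/2$ live holders of the output. If a final task is done, the target has its output.*

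*Proof.* We use induction on time, so the operation in question found its senders. It was not disturbed, so at most $\delta s$ participants crashed during the batch. For each record read, one crash affects at most two parts: the part that the worker serves and the part that contains it. The affected parts thus contain at most $d\cdot2\delta s\cdot2s'/s=4d\delta s'$ workers.

The committee is not weak. So at least $(1-\delta-2\delta-4d\delta)s'=3s'/4$ of its members obtained the output. If they executed a final task, they delivered it.

As long as the operation is a record, at most $2\delta s'$ of these members have crashed. Any core omits $\delta s'$ members. This leaves at least $(3/4-3\delta)s'\ge s'/2$ live holders. ∎

**Lemma 6.** *At most $K$ operations are ever lost, and at most $P/\sigma$ losses are large.*

*Proof.* Each committee is the new committee of at most one operation. Weak committees therefore account for at most $\gamma P/\rho+\gamma P/\sigma$ losses.

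A worker crashes only once, and it then participates in at most $2d$ operations. So at most $2d\varepsilon P/(\delta\rho)=d\gamma P/\rho$ operations are disturbed. In the same way, at most $d\gamma P/\sigma$ disturbed operations involve only large committees. Both claims follow from $(d+2)\gamma\le1$. ∎

**Lemma 7.** *There are at most $D+1+P/\sigma$ repairs.*

*Proof.* Consider a repair without a large loss. During it, no large record disappears, and every execution yields a large record. Each predecessor of a task in $M$ either lies in $M$ or had a large record when its level was considered. By induction on the level, all tasks of $M$ are executed and obtain large records. So this repair ends its stage. Every other repair contains a large loss, and Lemma 6 applies. ∎

**Lemma 8.** *Items 2 and 3 perform $O(K)$ operations in total, and neither list of committees runs out.*

*Proof.* Call a task *hit* if some operation for it is lost. By Lemma 6, at most $K$ tasks are hit.

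We claim that every task that ever enters $M$ is hit or has a hit predecessor. Consider a task of $V_l$ that is not done after item 2. If it was tried, it is hit. Otherwise one of its predecessors had no record, and this predecessor is hit because it was done in an earlier stage. Now consider a task of a lower level that is not hit. It has a record. When a repair considers it, it either has a large record already or is promoted successfully. So it does not enter $M$, which proves the claim.

Hence at most $(d+1)K$ tasks ever enter $M$. Repairs operate only on these tasks and their predecessors, that is, on at most $(d+1)^2K$ tasks.

A repair operates on a task only when the task has no large record. So between two such operations for the same task, the earlier one has been lost. Repairs therefore perform at most $(d+1)^2K+K\le N$ operations.

A task tried in item 2 has a predecessor with a large record, since otherwise it would have been tried in item 1. There are at most $d(d+1)^2K$ such tasks. Finally, each task uses at most one small committee. All these bounds hold for every prefix of the run, so the lists suffice. ∎

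**Lemma 9.** *In the crash setting, the schedule completes the computation within the bounds of Theorem 3.*

*Proof.* By Lemma 7 all stages end, so every task is done. By Lemma 5 the target has all final outputs.

An operation costs work proportional to the size of its new committee. By Lemma 8 and (1), the total work is $O(n\rho+K\sigma)=O(W)$.

Over all stages, item 1 uses at most $D+1+n/b_\rho=O(D+q)$ batches. Items 2 and 3 use $O(K/b_\sigma)=O(\sigma/\rho)=O(q)$ full batches.

We bound their remaining batches in two ways. Each contains an operation, so there are $O(K)=O(n/q)$ of them. Also, there is at most one per step, and a repair has at most $2D+1$ steps. By Lemma 7 and (1), their number is
$$O\big(D(D+P/\sigma)\big)=O(D^2+nD/q^2).\qquad∎$$

### 3.2 Malicious Setting

When a receiver rejects a message, the supervisor cannot tell which side is at fault. Under a malicious majority it cannot afford to discard both. Instead it collects conflicting workers in groups and lets each group act as one worker of the crash setting.

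#### Handling Accusations

Call a worker *good* if it is never corrupted during the run. Let
$$p=1-\beta,\qquad m=\lceil2/p\rceil,\qquad P'=\lceil pP/(2m)\rceil .$$
The supervisor may *expel* workers. It keeps the others partitioned into *groups*, which are initially singletons. We will maintain the following invariant.

**(I)** No good worker is expelled, and each group contains at most one good worker.

By (I), there are at least $pP$ groups. At most $P/m\le pP/2$ of them have more than $m$ members. Hence there are $P'$ groups of a common size $j\le m$.

In an *epoch*, the supervisor picks such groups and runs the schedule of Section 3.1 from the beginning, with the groups as its $P'$ workers. One round is simulated by $j$ rounds.

- For a transmission from group $A$ to group $B$, member $a$ of $A$ sends to member $a+i\bmod j$ of $B$ in the $i$-th of these rounds.
- A transmission from the source goes to every member of $B$.
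- Executions and deliveries are performed by every member in the last of these rounds.

This respects the limits on receiving and, if present, on sending. Transmissions from a group to itself are omitted, as are orders that involve crashed groups.

A member of $B$ *complains* about a transmission unless it confirms a correct message from at least one of the senders. After each simulated round, the supervisor applies the following rules one at a time, as long as possible. It always uses the first applicable rule, and it considers only groups that have not been declared crashed in this epoch.

1. If $w\in B$ complains about a transmission from $A$, move $w$ from $B$ to $A$. Declare both groups crashed.
2. If $w\in B$ complains about a transmission from the source, expel $w$. Declare $B$ crashed.
3. Suppose that $B$ has executed a final task in the simulated run, but the target received the correct output from none of its members. Then expel one member and declare $B$ crashed.

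Once more than $\varepsilon P'$ groups have been declared crashed, the epoch is aborted. The next epoch starts from the current partition.

#### Analysis

**Lemma 10.** *Invariant (I) always holds. A good member of a non-crashed group holds everything that the group holds in the simulated run. Every delivery in the simulated run reaches the target.*

*Proof.* We use induction on the simulated rounds.

In rule 1, suppose that $w$ is good. A good member of $A$ would have sent it the correct output, so $A$ has no good member. Thus $A\cup\{w\}$ contains at most one good worker. This is also true if $w$ is not good. In rule 2, $w$ is not good because the source is reliable.

When rules 1 and 2 no longer apply, nobody has complained about any transmission whose ends both survive. So the good members of surviving groups have all the data that their groups received, and they have performed their groups' executions. A group to which rule 3 applies therefore has no good member. Declaring it crashed can only reduce what other groups hold in the simulated run. When rule 3 no longer applies, all simulated deliveries have reached the target. ∎

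**Lemma 11.** *At most $4m^2/(p\varepsilon)$ epochs are aborted.*

*Proof.* Consider the potential
$$\Psi=\sum_{\text{groups }A}|A|^2+2m\cdot(\text{number of expelled workers}).$$
A group grows only when its size is at most $m$, so no group has more than $m+1\le2m$ members. Hence $0\le\Psi\le2mP$.

The rules apply only to groups that are unchanged in the current epoch, and these have size $j$. Rule 1 declares two crashes and raises $\Psi$ by $(j+1)^2+(j-1)^2-2j^2=2$. Rules 2 and 3 declare one crash and raise $\Psi$ by $2m-(2j-1)\ge1$. An aborted epoch therefore raises $\Psi$ by more than $\varepsilon P'\ge\varepsilon pP/(2m)$. ∎

*Proof of Theorem 3.* Since $P'=\Theta(P)$, Lemma 9 applies to $P'$ workers with a work parameter $\Theta(W)$. This changes $q$ by a constant factor.

Every order in an epoch is issued after at most $\varepsilon P'$ declared crashes. So the bounds of Lemma 9 hold for every epoch, including the aborted ones. The simulation multiplies the rounds by at most $m$ and the work by at most $m^2$. By Lemma 11, one of the first $O(1)$ epochs is not aborted. By Lemmas 9 and 10, that epoch completes the computation. ∎

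## 4 The Round Complexity

Let $T(n,D,P)$ be the number of rounds that the best supervisor needs against the worst adversary. Here we take the worst graph of degree at most $d$ with at most $n$ tasks and span at most $D$, and the work is unrestricted.

**Theorem 4.** *There is a constant $c$ such that for $c\log^2n\le D<n$ and every $P$,*
$$T(n,D,P)=\Omega\Big(\frac nP+D+\min\Big\{\sqrt n,\ \frac{D^2}{\log n}+(nD)^{1/3}\Big\}\Big),$$
$$T(n,D,P)=O\Big(\frac{n\log n}P+D+\min\Big\{\sqrt n,\ D^2+(nD)^{1/3}\Big\}\Big).$$
*In particular, $T(n,D,P)=\Theta((nD)^{1/3})$ if also $D\le n^{1/5}$ and $P\ge n^{2/3}\log n$.*

*Furthermore, for $P=n$, work $O(n)$ and $O(n)$ rounds suffice on every graph of degree at most $d$. For every constant $C$, a supervisor with $P=n$ and work at most $Cn$ needs $\Omega(n)$ rounds on some graph of span $O(\log n)$, where the constants depend on $C$.*

*Proof.* For the lower bound, $n$ isolated tasks need $n/P$ rounds, and a path needs $D$ rounds. Let
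$$q=\min\{\sqrt n,\ D^2/\log n+(nD)^{1/3}\}.$$
Then $\lambda=O(\log n)$, so Theorem 1 applies if $c$ is large enough. A run with more than $qP$ copies takes more than $q/(d+1)$ rounds.

For any other run we use the bound of Theorem 1. We have $n/q\ge q$. If $D^2/\log n\ge(nD)^{1/3}$, then $D^2/\lambda=\Omega(q)$. Otherwise $q\le2(nD)^{1/3}$, and so $nD/q^2\ge q/8$. In both cases the run takes $\Omega(q)$ rounds.

For the upper bound, let $q^*=\min\{\sqrt n,\ D^2+(nD)^{1/3}\}$. Apply Theorem 3 with $q=\max\{q^*,\ (n/P)\log(2+n)\}$. If $q^*=\sqrt n$, then $n/q\le q^*$. Otherwise $q\ge(nD)^{1/3}$, and so $D^2+nD/q^2\le q^*$. The number of rounds is thus $O(q+D)$. The special case follows because $D\le n^{1/5}$ implies $D^2\le(nD)^{1/3}$.

The last two statements follow from Theorem 3 with $W=2n$, and from Theorem 1 with $q=\max\{C,1\}$ and $D=\lceil2\lambda\log n\rceil$. ∎

## 5 Conclusion

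A master that stores verified results loses only a logarithmic factor against an adaptive adversary. A supervisor whose workers execute tasks and forward a few outputs per round loses a polynomial factor on some graphs of constant degree. The assumption in [1, 2] that the adversary cannot react to the assignment is therefore essential to their round bounds. A malicious majority, in contrast, costs only a constant factor more than a small fraction of crashes.

Two logarithmic gaps remain, in the terms $n/P$ and $D^2$. We also leave open graphs of unbounded degree, and whether verifiable coding across polynomially many tasks can restore a polylogarithmic slowdown with few messages per round.
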